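\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newcommand\eps{\varepsilon}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\Q{\mathbb{Q}}
\newcommand\ee{\mathrm{e}}
\newcommand\En{\mathcal{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title[Time horizons of the instanton expansion]{Sharp time horizons for the instanton expansion of optimal controls in one dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ferré and Grafke approximate the zero-variance control of a low temperature free energy by its Taylor polynomial around the instanton. In a double well they observed that the resulting Monte Carlo estimator deteriorates for long final times, while the free energy formula obtained from the same expansion stays accurate. We determine how long each order of the expansion lasts. We treat one-dimensional diffusions with analytic confining drift, started at the bottom of the leftmost well, with a nondecreasing observable whose instanton crosses at least one barrier, under nondegeneracy conditions. To leading order in $\log(1/\eps)$, the free energy formula holds up to an explicit time $\gamma\log(1/\eps)$. The control of order $M$, for $M$ less than the degree of the drift, lasts only the fraction $M/(M+1)$ of this time. One sample suffices before the threshold. After it, a stretched exponential number of samples misses almost all of the expectation, and the same holds for every polynomial feedback of degree $M$. We compute the limiting profiles of both transitions, and give a modified first order control that lasts twice as long as the original one.
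\end{abstract}

\maketitle

\section{Introduction}

Free energies at low temperature $\eps$ are logarithms of expectations dominated by rare trajectories. They can be computed by importance sampling, provided one has a good approximation of the optimal control. Ferré and Grafke~\cite{FG} proposed to use its Taylor polynomial of degree $M$ around the instanton, whose coefficients solve ordinary differential equations. For $M=1$ this is a linear feedback given by a Riccati equation, which also yields a correction $Z^1_\eps$ to the Freidlin--Wentzell value of the free energy. Their double well experiment contains a puzzle. The Riccati estimator works for the final time $T=4$ and not for $T=8$, although $Z^1_\eps$ is accurate in both cases. This leads to the question studied here: \emph{how long does each order of the expansion last, and why does the formula outlast the sampler?}

Most of the theory concerns a fixed final time. This includes subsolution schemes~\cite{DW}, estimators with vanishing error that recompute the instanton along the path~\cite{VW,LLM}, and Riccati formulas for finite time prefactors~\cite{SGG}. The recent sharp analysis of samplers built on a single instanton in~\cite{LRSS} explicitly leaves out metastable transitions. The closest work on long times is that of Dupuis, Spiliopoulos and Zhou~\cite{DSZ}, on the escape from one attractor. They show that the second moment of the quasipotential scheme grows exponentially with $T$, and they design schemes that do not degrade. To our knowledge, no sharp threshold in $T$ was known for the controls of~\cite{FG}, or for polynomial feedbacks in general.

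Our first result provides these thresholds for one-dimensional multi-well problems, under the assumptions of Section~\ref{sec:ass}. The natural unit of time is $\gamma\log(1/\eps)$, where $\gamma$ is a weighted sum of the relaxation times of the rest points met by the instanton. We call it the Ehrenfest time, by analogy with semiclassical wave packets~\cite{CR}. If $M$ is less than the degree of the drift, the control of order $M$ works up to the fraction $M/(M+1)$ of this time, and no other choice of its coefficients does better. We also find the law of the estimator at the threshold, and the sample size it needs between the threshold and the Ehrenfest time.

Our second result is that $Z^1_\eps$ stays valid up to any fraction less than one of the Ehrenfest time, hence twice as long as the Riccati sampler. At the Ehrenfest time its error is given by a convolution of Gumbel laws.

Both results come from the fluctuations of the times at which the barriers are climbed. These quasi-zero modes are classical in formal path integral calculations~\cite{CCR,BMF}, and Gumbel laws are known to govern passages near rest points~\cite{CGLM,Ber}. From Chatterjee and Diaconis~\cite{CD} we take the idea of reading the sample size off the logarithm of the weight under the target law.

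Section~\ref{sec:setting} fixes the setting and Section~\ref{sec:main} states the results. We apply them to the double well in Section~\ref{sec:dw} and discuss their limits in Section~\ref{sec:disc}. The proofs are in the appendices.

\section{Optimal control and long instantons}\label{sec:setting}

\subsection{Free energy and assumptions}\label{sec:ass}
Let $\PP$ be the law of the real diffusion
\[
dX_t=b(X_t)\,dt+\sqrt\eps\,dB_t,\qquad X_0=x_0,
\]
and set $A_\eps=\E[\ee^{f(X_T)/\eps}]$ and $Z_\eps=\eps\log A_\eps$. Let $U(x)=\int_{x_0}^x(|b|-b)$. The following assumptions are in force throughout.
\begin{itemize}
\item[(H1)] The drift $b$ is real analytic, $\limsup_{|x|\to\infty}b(x)/x<0$, and $x_0$ is the smallest zero of $b$. The function $f$ is smooth, and $f'$ is nonnegative and bounded.
\item[(H2)] The function $f-U$ attains its maximum $Z^\infty$ at a single point $x_*$, where $b(x_*)<0$ and $h:=(U-f)''(x_*)>0$.
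\item[(H3)] The zeros $x_0<x_1<\dots<x_{2n}$ of $b$ in $[x_0,x_*]$ are simple, and $n\ge1$.
\end{itemize}
Thus $n$ barriers $x_1,x_3,\dots,x_{2n-1}$ separate $x_0$ from $x_*$. We set $\deg b=\infty$ if $b$ is not a polynomial; in all cases $\deg b\ge3$. With $\lambda_j=|b'(x_j)|$, define
\[
\gamma_0=\frac1{2\lambda_0},\qquad \gamma_j=\frac1{\lambda_j}\quad(1\le j\le 2n),\qquad \gamma=\sum_{j=0}^{2n}\gamma_j .
\]

\subsection{Tilted estimators}
Consider a bias $g(t,x)$ whose control $\partial_xg$ is measurable, locally bounded, and locally Lipschitz in $x$ uniformly in $t$. Let $\Q^g$ be the law of the diffusion with drift $b+\partial_xg$. The zero-variance law and the normalized weight are
\[
d\PP^*=A_\eps^{-1}\ee^{f(X_T)/\eps}\,d\PP,\qquad W^g=\frac{d\PP^*}{d\Q^g},
\]
with $W^g=0$ on trajectories that explode. The unbiased estimator $\widehat A_N$ is the average of $N$ independent copies of $A_\eps W^g$ under $\Q^g$. Write $H(x,\theta)=b(x)\theta+\theta^2/2$. For smooth $g$, the formulas of Girsanov and Itô give, as in~\cite{FG},
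\begin{equation}\label{eq:gir}
\eps\log(A_\eps W^g)=g(0,x_0)+f(X_T)-g(T,X_T)+\int_0^T\Big[\partial_tg+H(\cdot,\partial_xg)+\frac\eps2\partial_x^2g\Big](t,X_t)\,dt .
\end{equation}

\subsection{Instanton expansion}
Let $p(x,e)=\sqrt{b(x)^2+2e}$. For $e$ near $0$, let $z(e)$ be the solution near $x_*$ of $f'(z)=p(z,e)-b(z)$. It exists by (H2), and $z'(0)=-1/(h|b(x_*)|)$. Set
\[
\Theta(x,e)=\int_x^{z(e)}\frac{d\xi}{p(\xi,e)} .
\]
For large $T$, the \emph{energy} $E>0$ is defined by $\Theta(x_0,E)=T$, and we write $p(x)=p(x,E)$. We check in Appendix~\ref{app:geom} that
\begin{equation}\label{eq:E}
E\sim \mathrm{const}\cdot\ee^{-T/\gamma},
\end{equation}
and that the instanton is unique and given by $\dot\phi_t=p(\phi_t)$, $\phi_0=x_0$. Its momentum is $\theta_t=\vartheta(\phi_t)$, where $\vartheta=p-b$. The \emph{Ehrenfest time} is the final time at which $E=\eps$:
\[
T_\eps=\Theta(x_0,\eps)=\gamma\log(1/\eps)+\mathrm O(1).
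\]

Near the instanton, the method of characteristics gives a smooth solution $v$ of
\begin{equation}\label{eq:HJ}
\partial_tv+H(x,\partial_xv)=0,\qquad v(T,\cdot)=f .
\end{equation}
The bias of order $M$ of~\cite{FG} is
\[
g^M(t,x)=\sum_{k=1}^{M+1}\frac{\partial_x^kv(t,\phi_t)}{k!}(x-\phi_t)^k .
\]
Its first two coefficients are given by $\theta_t$ and by the solution $K_t=\partial^2_xv(t,\phi_t)$ of the Riccati equation. The perturbative formula derived in the appendix of~\cite{FG} is
\[
Z^1_\eps=Z^0+\frac\eps2\int_0^TK_t\,dt,\qquad Z^0=f(\phi_T)-\frac12\int_0^T\theta_t^2\,dt .
\]

\section{Time horizons of the expansion}\label{sec:main}

Unless otherwise stated, limits are taken as $\eps\to0$, with $T$ and $N$ depending on $\eps$ and
\begin{equation}\label{eq:kappa}
\frac{T}{\log(1/\eps)}\longrightarrow\kappa\in(0,\infty).
\end{equation}
By~\eqref{eq:E}, this means that $E=\eps^{\kappa/\gamma+\mathrm o(1)}$.

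\subsection{Horizon of the approximate controls}
For an integer $M\ge0$, set
\[
\kappa_M=\frac{M}{M+1}\,\gamma\quad\text{if }M<\deg b,\qquad \kappa_M=\gamma\quad\text{if }M\ge\deg b .
\]

\begin{theorem}\label{th:1}
Assume \textup{(H1)--(H3)} and~\eqref{eq:kappa}.
\begin{enumerate}
\item[(i)] If $\kappa<\kappa_M$, the estimator built on $g^M$ satisfies $\widehat A_N/A_\eps\to1$ in probability, even for $N=1$.
\item[(ii)] If $\kappa>\kappa_M$, there is $a>0$ such that this estimator satisfies $\widehat A_N/A_\eps\to0$ in probability whenever $N\le\exp(\eps^{-a})$.
\item[(iii)] If $\kappa>\kappa_M$ and $M<\deg b$, the conclusion of \textup{(ii)} holds for every control that is a polynomial in $x$ of degree at most $M$. Its coefficients may be any bounded measurable functions of $t$, depending arbitrarily on $\eps$.
\end{enumerate}
\end{theorem}

The mechanism is as follows. Under $\PP^*$, a barrier is climbed with a random delay of order $\sqrt{\eps/E}$ relative to the instanton. During the climb the optimal control is close to $-2b(x)$, so a polynomial of degree $M$ makes an error of order $(\eps/E)^{(M+1)/2}$. The Girsanov weight involves the square of this error divided by $\eps$, namely
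\[
\Lambda=\frac{\eps^M}{E^{M+1}} .
\]
To describe the transition, let $\beta$ be a Brownian bridge on $[0,\gamma]$ vanishing at both ends, and set
\[
Y=\sum_{i=1}^nc_i\,\beta(\sigma_i)^{2M+2},\qquad \sigma_i=\sum_{j=0}^{2i-2}\gamma_j,\qquad
c_i=\frac{4}{((M+1)!)^2}\int_{x_{2i-2}}^{x_{2i-1}}\big(b^{(M+1)}\big)^2|b|^{2M+1}dx .
\]

\begin{theorem}\label{th:2}
Assume \textup{(H1)--(H3)} and~\eqref{eq:kappa} with $\kappa<\gamma$. Let $M<\deg b$ and $g=g^M$.
\begin{enumerate}
\item[(i)] If $\Lambda\to\ell\in[0,\infty)$, then $\widehat A_1/A_\eps$ converges in law to $\exp(\sqrt{\ell Y}\,\mathcal N-\ell Y/2)$, where $\mathcal N$ is a standard Gaussian variable independent of $Y$.
\item[(ii)] If $\Lambda\to\infty$ and $\Lambda^{-1}\log N\to s\in[0,\infty]$, then $\widehat A_N/A_\eps$ converges in probability to the constant $\mathrm{Prob}(Y\le2s)$.
\end{enumerate}
\end{theorem}

In the second regime, the estimator is therefore consistent if and only if $\log N\gg\Lambda$. Since the obstruction is a delay, it can be removed by reading the momentum at the current position instead of the current time.

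\begin{proposition}\label{pr:fix}
Let $\partial_x\bar g(t,x)=\vartheta(x)+\big(K_t-\vartheta'(\phi_t)\big)(x-\phi_t)$. For every $\kappa<\gamma$, the estimator built on $\bar g$ satisfies $\widehat A_1/A_\eps\to1$ in probability.
\end{proposition}

This control agrees with $\partial_xg^1$ to first order along the instanton and requires no further differential equation.

\begin{remark}[Choice of the criterion]
We use convergence in probability because the variance is dominated by trajectories that are almost never sampled, as in~\cite{GW}. The next statement shows that the Riccati control has an exponentially larger variance than naive Monte Carlo as soon as $T$ exceeds a constant.
\end{remark}

\begin{proposition}\label{pr:var}
Let $\mathsf m(g)=\E_{\Q^g}[(W^g)^2]$. There are $c,C>0$ such that, for every sufficiently large fixed $T$,
\[
\liminf_{\eps\to0}\eps\log\mathsf m(g^1)\ge cT,\qquad \limsup_{\eps\to0}\eps\log\mathsf m(0)\le C .
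\]
\end{proposition}

\subsection{Horizon of the perturbative formula}
Introduce the Gumbel distribution functions $F_j(r)=\exp(-\gamma_j\ee^{-r/\gamma_j})$ and the convolution
\[
F=F_0*F_1'*F_2*\dots*F_{2n-1}'*F_{2n}.
\]
Each well contributes a distribution function and each barrier a density, so $F(r)\sim r^n/n!$ as $r\to+\infty$.

\begin{theorem}\label{th:3}
Assume \textup{(H1)--(H3)}.
\begin{enumerate}
\item[(i)] If~\eqref{eq:kappa} holds with $\kappa<\gamma$, then $Z_\eps=Z^1_\eps+\mathrm o(\eps)$.
\item[(ii)] If $T-T_\eps\to r\in\R$, then $Z_\eps=Z^1_\eps+\eps\log\Psi(r)+\mathrm o(\eps)$, where
\[
\Psi(r)=\frac1{(2\pi)^n}\sqrt{\frac{\gamma}{\gamma_0\cdots\gamma_{2n}}}\;\exp\big(\gamma\ee^{-r/\gamma}\big)\,F(r).
\]
\item[(iii)] If $T-T_\eps\to+\infty$, then $(Z_\eps-Z^1_\eps)/\eps\to+\infty$.
\end{enumerate}
\end{theorem}

\section{Application to the double well}\label{sec:dw}

The example of~\cite{FG} is $b(x)=x-x^3$, $f(x)=x$, $x_0=-1$. The assumptions hold with $n=1$, and $x_*\approx1.19$ is the real root of $x^3-x=1/2$. We find $\gamma=\frac14+1+\frac12=\frac74$, which gives the following thresholds.
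\begin{center}
\begin{tabular}{lccccc}
\hline\hline
 & $g^0$ & $g^1$ & $g^2$ & $g^M$, $M\ge3$ & $Z^1_\eps$\\ \hline
Threshold for $T/\log(1/\eps)$ & $0$ & $7/8$ & $7/6$ & $7/4$ & $7/4$\\ \hline
\end{tabular}
\end{center}
For the Riccati control, $Y=\frac3{10}\xi^4$ with $\xi$ centered Gaussian of variance $3/14$. The instanton is unique for all large $T$, so the breakdown is not caused by competing instantons.

Evaluating $\Theta$ gives $E\sim2(1-x_*^{-2})^{2/7}\ee^{-4T/7}$. At the smallest temperature tabulated in~\cite{FG}, $\eps=0.005$, this approximation puts the threshold $\Lambda=1$ of $g^1$ at $T\approx5.2$ and the Ehrenfest time at $T\approx9.9$. The run with $T=4$ (reported relative error $0.456$) lies below both. The run with $T=8$ (relative error $33.1$, but accurate $Z^1_\eps$) lies between them. These parameters are moderate, so the comparison is only qualitative.

\section{Discussion}\label{sec:disc}

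In the setting considered here, raising the order of the expansion buys time at the rate $M/(M+1)$ until $M$ reaches the degree of the drift. Optimizing the coefficients, for instance by a cross-entropy method, cannot move this threshold, whereas the nonpolynomial first order control of Proposition~\ref{pr:fix} does.

Two boundary cases are not covered: the value $\kappa=\gamma$ when $M\ge\deg b$, and the formula $Z^1_\eps$ when $T_\eps-T$ diverges more slowly than $\log(1/\eps)$. We also ignore time discretization. Finally, the proofs use conservation of energy to integrate the instanton equations, which is special to dimension one. Delays exist in any dimension, and it would be interesting to know whether the same fractions appear there.

\appendix

\section{Estimates uniform in the final time}\label{app:geom}

Below, $T$ is large and $c,C$ are positive constants independent of $t,T,\eps$. The symbol $\asymp$ denotes two-sided bounds with such constants.

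\subsection{The noiseless solution}
Set
\[
p_t=p(\phi_t),\qquad m_t=\min_{s\in[t,T]}p_s,\qquad \rho_t=-\partial_e\Theta(\phi_t,E)=\int_t^T\frac{ds}{p_s^2}-\frac{z'(E)}{p_T}.
\]
We linearize $b$ at its zeros and use $\int_\R(\lambda^2x^2+2E)^{-3/2}dx=1/(\lambda E)$. For $x\in(x_0,z(E)]$ at a fixed distance from the zeros, this gives
\begin{equation}\label{eq:clock}
E\int_{x_0}^xp^{-3}=\sum_{x_j<x}\gamma_j+\mathrm O(\sqrt E).
\end{equation}
Hence $-dT/dE=\rho_0=\gamma/E+\mathrm O(E^{-1/2})$, which proves~\eqref{eq:E}. Moreover
\begin{equation}\label{eq:rho}
\rho_t\asymp m_t^{-2}.
\end{equation}
Indeed, both sides are of order $1/E$ if $\phi_t\le x_{2n}$. Otherwise, use $p(x)\asymp\sqrt E+x-x_{2n}$ on $[x_{2n},z(E)]$ and $\rho_T\to1/(hb(x_*)^2)$.

We work with the variable $y=(x-\phi_t)/p_t$. A family of functions indexed by $(t,T)$ is called \emph{regular} if each of its derivatives, including that of order zero, is uniformly bounded on a fixed neighborhood of the origin.

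\begin{lemma}\label{le:geom}
There is $c_0>0$ such that, on the tube $\{|y|\le c_0\}$, the equation $\Theta(x,\En)=T-t$ has a smooth solution $\En(t,x)$ with the following properties.
\begin{enumerate}
\item[(a)] The function $\eta=(\En-E)/m_t^2$ is regular in $y$, $|\eta|\asymp|y|$, and $\partial_y\En=-1/\rho_t$ at $y=0$.
\item[(b)] With $q=p(x,\En)$, we have $\partial_xv=q-b$ and $\partial_t\En+q\,\partial_x\En=0$.
\item[(c)] The following functions are regular in $y$:
\[
\frac{\partial_xv}{p_t},\qquad \frac{p_t}{m_t^2}\big(\partial_xv+2b(x)\mathbf 1_{b(\phi_t)<0}\big),\qquad \frac{p_t}{m_t^2}\big(\partial_xv-\vartheta(x)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $e=E+m_t^2\eta$. Since $|b(\phi_t)|\le p_t\le C$, the function $b(x)/p_t$ is regular in $y$. Since $2E\le m_t^2\le p_t^2$, the function $p(x,e)/p_t$, which equals $1$ at the origin, is regular in $(y,\eta)$. Now
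\[
\Theta(x,e)-(T-t)=-\int_{\phi_t}^x\frac{d\xi}{p(\xi,e)}+\int_t^T\Big[\Big(1+\frac{2m_t^2\eta}{p_s^2}\Big)^{-1/2}-1\Big]ds+\int_{z(E)}^{z(e)}\frac{d\xi}{p(\xi,e)} .
\]
All three terms are regular, the second by~\eqref{eq:rho}. The sum vanishes at the origin, where its derivatives in $y$ and $\eta$ are $-1$ and $-m_t^2\rho_t$. By~\eqref{eq:rho}, the implicit function theorem applies with uniform constants and gives (a).

The expression $f(z(e))-\int_x^{z(e)}(p(\xi,e)-b(\xi))\,d\xi+e(T-t)$ is stationary in $e$ at $e=\En$. Its value $v$ there satisfies $\partial_xv=q-b$, $\partial_tv=-\En$ and $v(T,\cdot)=f$, so it solves~\eqref{eq:HJ}. Differentiating $\Theta(x,\En)=T-t$ gives the transport equation in (b).

The first claim in (c) is now clear. For the others, let $\varsigma=-1$ if $b(\phi_t)<0$ and $\varsigma=1$ otherwise, and write
\[
q-\varsigma b=\frac{2\En}{q+\varsigma b},\qquad q-p=\frac{2(\En-E)}{q+p}.
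\]
The numerators divided by $m_t^2$ are regular. The denominators divided by $p_t$ are regular and at least $1$ at $y=0$.
\end{proof}

In particular $K_t$ is bounded, and
\begin{equation}\label{eq:K}
K_t=\vartheta'(\phi_t)-\frac1{p_t^2\rho_t},\qquad \int_{x_0}^x\frac{\vartheta'}{p}=\log\frac{p(x)}{p(x)+b(x)}=\log\frac{p(x)\vartheta(x)}{2E}.
\end{equation}
As $\dot\rho_t=-p_t^{-2}$, we get $\exp\int_0^TK_t\,dt=p_T\theta_T\rho_T/(2E\rho_0)$. Also $Z^0=v(0,x_0)$ has derivative $E$ with respect to $T$ and tends to $Z^\infty$. Therefore, as $T\to\infty$,
\begin{equation}\label{eq:Z1}
\exp\int_0^TK_t\,dt\longrightarrow\frac1{\gamma h},\qquad Z^0=Z^\infty-\gamma E+\mathrm o(E).
\end{equation}

\subsection{A reference law}
We use a subsolution in the sense of~\cite{DW}. Let $L=2\sup f'$, and fix $\bar x>x_*+1$ such that $-2b\ge L$ on $[\bar x,\infty)$. Let $\chi$ be a smooth compactly supported cutoff with values in $[0,1]$, equal to $1$ on $[x_0-1,\bar x]$. Define
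\[
G'=\chi\vartheta+(1-\chi)L\mathbf 1_{(x_0,\infty)},\qquad G(x_0)=0 .
\]
Then $|G'|+|G''|\le C$, and $H(x,G')\le E$ by convexity of $H(x,\cdot)$. The drift $b+G'$ equals $p$ on $[x_0-1,\bar x]$ and is positive on $(-\infty,\bar x]$.

As $E\to0$, $G$ converges to $U$ uniformly on $(-\infty,\bar x]$ and smoothly near $x_*$, while $G'\ge L$ beyond $\bar x$. So $f-G$ has its unique maximum at $z(E)$, equal to $Z^0-ET$. Outside any fixed neighborhood of $x_*$, it is at most $Z^\infty-c$ for small $E$. For an absolutely continuous path $\psi$ starting at $x_0$,
\[
f(\psi_T)-\frac12\int_0^T(\dot\psi-b(\psi))^2\le (f-G)(\psi_T)+ET-\frac12\int_0^T\big(\dot\psi-b(\psi)-G'(\psi)\big)^2 .
\]
This shows that $\phi$ is the unique maximizer of the left-hand side. Similarly,~\eqref{eq:gir} gives
\begin{equation}\label{eq:upper}
\frac{d\PP}{d\Q^G}\le\exp\Big(\frac{ET-G(X_T)}\eps+CT\Big),
\end{equation}
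and this bound holds for all $T$ and all small $E$, whether or not $\Theta(x_0,E)=T$.

Under~\eqref{eq:kappa}, we call an event \emph{overwhelming} if its complement has probability $\mathrm O(\eps^k)$ for every $k$.

\begin{lemma}\label{le:ref}
Under~\eqref{eq:kappa}, events that are overwhelming for $\Q^G$ are overwhelming for $\PP^*$. The event $|X_T-x_*|\le\delta$ is overwhelming for $\PP^*$, for every $\delta>0$.
\end{lemma}

\begin{proof}
Apply~\eqref{eq:gir} to $g^0=\theta_t(x-\phi_t)$. Since $\dot\phi=b(\phi)+\theta$ and $\dot\theta=-b'(\phi)\theta$, the right-hand side is $Z^0+\mathrm O(\eps T)$ on the event $\sup_t|X_t-\phi_t|\le\sqrt\eps$. This event has $\Q^{g^0}$-probability at least $\ee^{-CT}$, because $(X-\phi)/\sqrt\eps$ is a Brownian motion with bounded drift while it lies in $[-1,1]$. Hence $A_\eps\ge\ee^{Z^0/\eps-CT}$. By~\eqref{eq:upper}, $W^G\le\ee^{CT}$ everywhere, and $W^G\le\ee^{-c/\eps}$ if $|X_T-x_*|>\delta$. Both claims follow, since $\ee^{CT}$ is bounded by a power of $1/\eps$.
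\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:var}]
For fixed large $T$, the preceding bounds give $Z_\eps\to Z^0$. The bound on $\mathsf m(0)$ follows from~\eqref{eq:upper}, since $2f-G\le C$. With $u=\partial_xg^1$ and $B$ the Brownian motion under $\PP$,
\[
\mathsf m(g^1)=A_\eps^{-2}\,\E\exp\Big(\frac{2f(X_T)}\eps-\frac1{\sqrt\eps}\int_0^Tu(t,X_t)\,dB_t+\frac1{2\eps}\int_0^Tu(t,X_t)^2dt\Big).
\]
Under $\PP$, $X$ converges to $x_0$ uniformly in probability. Thus $\liminf\eps\log\mathsf m(g^1)\ge\frac12\int_0^Tu(t,x_0)^2dt-C$. For small fixed $\delta$, the instanton spends a time at least $cT$ in $[x_1-\delta,x_1-E^{1/4}]$. During this time $\theta_t=\mathrm O(\delta)$ and, by~\eqref{eq:K}, $K_t=-2\lambda_1+\mathrm O(\delta)$. So $u(t,x_0)\ge\lambda_1(x_1-x_0)$ there.
\end{proof}

\section{Proofs before the Ehrenfest time}\label{app:before}

In this appendix $\kappa<\gamma$, so $E$ and $\omega=\sqrt{\eps/E}$ are bounded by positive powers of $\eps$. We write $a_t\prec a_t'$, or $a_t=\mathrm O_\prec(a_t')$, if for every $\delta>0$ the event that $|a_t|\le\eps^{-\delta}a_t'$ for all $t$ is overwhelming. Powers of $T$ are absorbed by this notation. By stopping and the exponential martingale inequality, a bound $\prec$ by a deterministic quantity independent of $t$ passes from an integrand to its stochastic integral.

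Let $\Q^v$ be the law with control $\partial_xv$ until the exit from the tube, and no control afterwards. Let $B$ be its Brownian motion, and set
\[
y_t=\frac{X_t-\phi_t}{p_t},\qquad \Xi_t=\sqrt E\,\rho_t\int_0^t\frac{dB_s}{p_s\rho_s}.
\]
For $t\le t'$, the covariance of $\Xi_t$ and $\Xi_{t'}$ is $E\rho_{t'}(\rho_0-\rho_t)/\rho_0$. So $\Xi_t$ is a Brownian bridge of length $E\rho_0\to\gamma$, evaluated at time $E(\rho_0-\rho_t)$. In particular $\Xi_t\prec1$.

\begin{lemma}\label{le:gauss}
Under $\Q^v$ we have $y_t\prec\sqrt\eps/m_t$ and $y_t/\omega=\Xi_t+\mathrm O_\prec(\omega)$. Moreover $A_\eps\sim\ee^{Z^1_\eps/\eps}$, and $d\PP^*/d\Q^v\to1$ in $L^1(\Q^v)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{le:geom}, until the exit from the tube,
\[
d\En(t,X_t)=\sqrt\eps\,\partial_x\En\,dB_t+\frac\eps2\partial_x^2\En\,dt,\qquad|\partial_x\En|\le Cm_t,\quad|\partial_x^2\En|\le C .
\]
The function $m_t\ge\sqrt{2E}\ge\sqrt\eps$ is nondecreasing and doubles $\mathrm O(T)$ times. The exponential inequality, applied up to each doubling time and up to $T$, gives $\En-E\prec\sqrt\eps\,m_t$. Thus $y_t\prec\sqrt\eps/m_t\le\omega$, and the event $\Omega$ of staying in the tube is overwhelming. By Lemma~\ref{le:geom}(a),
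\[
\En-E=-\frac{y_t}{\rho_t}+\mathrm O_\prec(\eps),\qquad \partial_x\En=-\frac1{p_t\rho_t}+\mathrm O_\prec(\sqrt\eps).
\]
Inserting these in the equation for $\En$ and using $\rho_t\le C/E$ gives the expansion of $y_t$.

The event $\Omega$ is also overwhelming for $\Q^G$. Indeed, in the tube (with $c_0$ small) the delay $\int_{x_0}^{X_t}dx/p-t$ is comparable to $y_t$. Under $\Q^G$ it has diffusion coefficient $\sqrt\eps/p\le\omega$ and drift $-\eps p'/(2p^2)=\mathrm O(\omega^2)$, so it is $\prec\omega$. By Lemma~\ref{le:ref}, $\PP^*(\Omega)\to1$.

On $\Omega$, formula~\eqref{eq:gir} and Lemma~\ref{le:geom}(c) give
\[
A_\eps\frac{d\PP^*}{d\Q^v}=\exp\Big(\frac{Z^0}\eps+\frac12\int_0^T\partial_x^2v(t,X_t)\,dt\Big)=\exp\Big(\frac{Z^1_\eps}\eps+\mathrm O\Big(\int_0^T|y_t|\,dt\Big)\Big).
\]
The error term is $\prec\omega$, and is at most $CT$ on all of $\Omega$. Integrating over $\Omega$ gives $A_\eps\PP^*(\Omega)\sim\ee^{Z^1_\eps/\eps}$. The density then tends to $1$ in probability, hence in $L^1$ by Scheffé's lemma.
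\end{proof}

This proves Theorem~\ref{th:3}(i). The next lemma is the truncation argument of~\cite{CD}.

\begin{lemma}\label{le:trunc}
If $|\log(W^g/N)|\to\infty$ in $\PP^*$-probability, then $\widehat A_N/A_\eps-\PP^*(W^g\le N)\to0$ in probability.
\end{lemma}

\begin{proof}
Write $W=W^g$. The probability that one of the $N$ weights exceeds $N$ is at most $\E_{\PP^*}[(N/W)\mathbf 1_{W>N}]$. The average of $N$ copies of $W\mathbf 1_{W\le N}$ has mean $\PP^*(W\le N)$ and variance at most $\E_{\PP^*}[(W/N)\mathbf 1_{W\le N}]$. Both bounds tend to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}(i), Theorem~\ref{th:2} and Proposition~\ref{pr:fix}]
Let $D_t$ be the control of $\Q^v$ minus $\partial_xg(t,X_t)$, divided by $\sqrt\eps$. By Lemma~\ref{le:gauss} and Girsanov's theorem,
\begin{equation}\label{eq:logW}
\log W^g=\int_0^TD_t\,dB_t+\frac12\int_0^TD_t^2\,dt+\mathrm o(1)
\end{equation}
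in $\Q^v$-probability, and limits in law are the same under $\Q^v$ and $\PP^*$.

For $g=g^M$, $\sqrt\eps D_t$ is a Taylor remainder of $\partial_xv$. By Lemma~\ref{le:geom}(c), it equals the remainder of $-2b\,\mathbf 1_{b(\phi_t)<0}$ up to $\mathrm O(m_t|y_t|^{M+1})\prec\sqrt\eps\,\omega^M$. If $M\ge\deg b$, the remainder of $b$ vanishes and $D_t\prec\omega^M$. For $g=\bar g$, $\sqrt\eps D_t$ is the first order remainder of $\partial_xv-\vartheta$, so $D_t\prec\omega$ in the same way. In these two cases $\log W^g\to0$ in $\PP^*$-probability.

Let now $M<\deg b$. Since $\omega^{M+1}=\sqrt{\eps\Lambda}$ and $\omega^M=\sqrt{E\Lambda}$, we obtain
\[
D_t=\sqrt\Lambda\,\Big(k_t\,\Xi_t^{M+1}+\mathrm O_\prec(\omega+\sqrt E)\Big),\qquad k_t=-\frac{2\,b^{(M+1)}(\phi_t)}{(M+1)!}\,p_t^{M+1}\mathbf 1_{b(\phi_t)<0}.
\]
We claim that, in law,
\begin{equation}\label{eq:joint}
\Big(\int_0^Tk_t\Xi_t^{M+1}dB_t,\ \int_0^Tk_t^2\,\Xi_t^{2M+2}dt\Big)\longrightarrow(\sqrt Y\mathcal N,\,Y).
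\end{equation}
We have $k_t^2\,dt\le C\,d\phi_t$, and the moments of $\Xi_t$ are bounded. So discarding the times at which $\phi_t$ is within $\delta$ of a zero of $b$ changes the pair by $\mathrm O(\sqrt\delta)$ in $L^1$. What remains of the support of $k$ consists of $n+1$ intervals $J_i$ of bounded length, one for each climb.

By~\eqref{eq:clock}, $E(\rho_0-\rho_t)\to\sigma_i$ uniformly on $J_i$, with $\sigma_{n+1}=\gamma$. On $J_i$ we may therefore replace $\Xi_t$ by its value $\Xi^{(i)}$ at the left endpoint, and the last interval does not contribute. The variables $\Xi^{(i)}$ and $\int_{J_j}k\,dB$ are jointly Gaussian. Their cross-covariances are $\mathrm O(\sqrt E)$, because $\rho$ is decreasing and $k_t/p_t$ is bounded. Finally $\int_{J_i}k_t^2\,dt\to c_i$ for $i\le n$, as $\eps\to0$ and then $\delta\to0$. This proves~\eqref{eq:joint}.

If $\Lambda\to\infty$, it follows that $\Lambda^{-1}\log W^g\to Y/2$ in law under $\PP^*$. By analyticity $c_i>0$, so $Y$ has no atom, and Lemma~\ref{le:trunc} gives Theorem~\ref{th:2}(ii).

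If $\Lambda\to\ell$, then $\log W^g\to\sqrt{\ell Y}\mathcal N+\ell Y/2$ in law under $\PP^*$. For $\varphi$ continuous with compact support in $(0,\infty)$, we have $\E_{\Q^g}[\varphi(W^g)]=\E_{\PP^*}[\varphi(W^g)/W^g]$. Passing to the limit and shifting $\mathcal N$ gives Theorem~\ref{th:2}(i).

The same identity shows that $W^g\to1$ in $\Q^g$-probability, hence in $L^1(\Q^g)$, whenever $\log W^g\to0$ in $\PP^*$-probability. Since $\kappa<M\gamma/(M+1)$ implies $\Lambda\to0$, Theorem~\ref{th:1}(i) and Proposition~\ref{pr:fix} follow.
\end{proof}

\section{Proof of Theorem~\ref{th:1}(ii) and (iii)}

It suffices to find $a>0$ such that
\begin{equation}\label{eq:crit}
\PP^*(\mathcal D\ge\eps^{-a})\to1,\qquad \mathcal D=\frac1\eps\int_0^T(G'-\partial_xg)^2(t,X_t)\,dt .
\end{equation}
Indeed, $\log W^g=\log W^G+\mathcal M+\mathcal D/2$, where $\mathcal M$ is the final value of a $\Q^G$-local martingale with bracket $\mathcal D$. Since $\E_{\Q^G}\ee^{-\mathcal M/4-\mathcal D/32}\le1$, we have
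\[
\Q^G(\mathcal M\le-\mathcal D/4,\ \mathcal D\ge\eps^{-a})\le\exp(-\eps^{-a}/32).
\]
Also $\PP^*(W^G\le\eps)\le\eps$. By Lemma~\ref{le:ref}, \eqref{eq:crit} thus implies $\log W^g\ge\eps^{-a}/4+\log\eps$ with $\PP^*$-probability tending to one. Lemma~\ref{le:trunc}, whose proof holds for any $\kappa$, then gives $\widehat A_N/A_\eps\to0$ for $N\le\exp(\eps^{-a/2})$.

\subsection{Polynomial feedbacks of degree $M<\deg b$}
Let $\kappa>\kappa_M$. Set $\alpha=\eps^a\sqrt{\eps/E}$ if $\kappa<\gamma$, and $\alpha=\eps^a$ otherwise. Choose $a\in(0,1/3)$ so small that $\alpha^{2M+2}/\eps\ge\eps^{-2a}$ for small $\eps$.

Fix a compact interval $I_0\subset(x_0,x_1)$ of positive length on which $b^{(M+1)}$ does not vanish. There $G'\to-2b$ smoothly, so $|\partial_x^{M+1}(G'-\partial_xg)|\ge c$ whatever the coefficients of $g$. By Rolle's theorem and the elementary sublevel set estimate, the set
\[
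S_t=\{x\in I_0:\ |G'(x)-\partial_xg(t,x)|\le\alpha^{M+1}\}
\]
is a union of at most $M+2$ intervals of length at most $C\alpha$.

Let $B$ now be the Brownian motion of $\Q^G$. The event $\sup_t|\sqrt\eps B_t|\le\eps^{1/3}$ is overwhelming. The path $X-\sqrt\eps B$ has velocity $(b+G')(X)$, which is positive for $X\le\bar x$ and of order one near $I_0$. With Lemma~\ref{le:ref}, the following properties are therefore overwhelming for $\PP^*$:
\begin{itemize}
\item $X$ spends a time at least $c$ in $I_0$;
\item it spends a time at most $C(|I|+\eps^{1/3})$ in each interval $I\subset I_0$;
\item it does not return to $I_0$ after its hitting time $\tau$ of $x_1$.
\end{itemize}
By the first property,~\eqref{eq:crit} follows once we show that
\begin{equation}\label{eq:occ}
\int_0^T\mathbf 1_{S_t}(X_t)\,dt\to0\quad\text{in $\PP^*$-probability.}
\end{equation}

\emph{The case $\kappa<\gamma$.} By Lemma~\ref{le:gauss} we may work under $\Q^v$, where $X_t=\phi_t+p_t\omega(\Xi_t+\mathrm O_\prec(\omega))$. Only the times at which $\phi_t$ is close to $I_0$ matter. They form an interval of bounded length, on which $p_t$ and the variance of $\Xi_t$ are bounded below. As $\alpha/\omega\to0$, we get $\Q^v(X_t\in S_t)\to0$ uniformly there, which proves~\eqref{eq:occ}.

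\emph{The case $\kappa\ge\gamma$.} We move a short waiting time from $x_1$ to $x_0$. Let $\delta=a/4$, and let $V_j$ be the interval of radius $\eps^{1/2-\delta}$ around $x_j$. Let $\Omega_1$ be the event that $\tau\le T-1$, that $X$ stays in $V_0$ on $[0,1]$, and that it stays in $V_1$ on $[\tau,\tau+1]$.

Near $x_j$ we have $p(x)\le C|x-x_j|+\sqrt{2E}$, and $E\le\eps^{1-\delta}$. By Gronwall's lemma, the two confinements, with the second stopped at $T$, are overwhelming for $\Q^G$. Under $\PP^*$, $X_T$ is moreover near $x_*$, which forces $\tau\le T-1$. So $\Omega_1$ is overwhelming for $\PP^*$.

The transition density of the uncontrolled diffusion is
\[
\pi_s(x_j,x)=\frac{\ee^{-\frac{(x-x_j)^2}{2\eps s}+\frac1\eps\int_{x_j}^xb}}{\sqrt{2\pi\eps s}}\;\E\exp\Big(-s\int_0^1\Big(\frac{b^2}{2\eps}+\frac{b'}2\Big)\big(x_j+r(x-x_j)+\sqrt{\eps s}\,B^\circ_r\big)dr\Big),
\]
where $B^\circ$ is a standard Brownian bridge. Let $\tilde\pi(x_j,x)$ be the density at time $1$ of the paths that stay in $V_j$. It is obtained by taking $s=1$ and restricting the expectation to an event on which $|B^\circ|\le2\eps^{-\delta}$. On this event, the logarithm of the whole integrand has derivative $\mathrm O(\eps^{-2\delta})$ in $s\in[1/2,2]$. Hence
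\begin{equation}\label{eq:ker}
\tilde\pi(x_j,\cdot)\le2\pi_s(x_j,\cdot)\qquad\text{for }|s-1|\le\eps^{3\delta}.
\end{equation}
Let $\psi_s(x)=\E_x[\ee^{f(X_s)/\eps}]$. For $t\in[1,T-1]$ and an interval $I\subset I_0$, the strong Markov property shows that $A_\eps\PP^*(X_t\in I,\,t<\tau,\,\Omega_1)$ equals
\[
\iint\tilde\pi(x_0,x)\,\tilde\pi(x_1,x')\,\E_x\big[\mathbf 1\{X_{t-1}\in I,\ t-1<\tau\le T-2\}\,\psi_{T-2-\tau}(x')\big]\,dx\,dx' .
\]
Apply~\eqref{eq:ker} with $s=1+\Delta$ at $x_0$ and $s=1-\Delta$ at $x_1$. The total duration is still $T$, so
\[
\PP^*(X_t\in I,\,t<\tau,\,\Omega_1)\le4\,\PP^*(X_{t+\Delta}\in I),\qquad0\le\Delta\le\eps^{3\delta}.
\]
We average over $\Delta$ and use the bound on the time spent in $I$. For $|I|\le C\alpha$, the left-hand side is at most $C\eps^{a-3\delta}=C\eps^{a/4}$. It vanishes for $t\notin[1,T-1]$. The expectation of the integral in~\eqref{eq:occ} is thus $\mathrm O(T\eps^{a/4})$. This proves (iii), and (ii) for $M<\deg b$.

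\subsection{The Taylor polynomial for $M\ge\deg b$}
Here $M\ge3$ and $\kappa>\gamma$. We show that the control is already too large during the first unit of time.

Differentiate $\Theta(x,\En)=T$ twice at $x_0$, where $p^2=2E$ and $p'=0$. This gives
\[
\partial_x\En\sim-\frac{p}{2\gamma},\qquad \rho_0\,\partial_x^2\En=2p^{-3}\partial_x\En+\partial_e^2\Theta\,(\partial_x\En)^2 .
\]
As in~\eqref{eq:clock}, $\partial_e^2\Theta\sim\gamma/E^2$. The two terms cancel at leading order, so $\partial_x^2\En\to0$. Differentiating $q^2=b^2+2\En$ twice then yields
\[
\sqrt{2E}\;\partial_x^3v(0,x_0)\longrightarrow\lambda_0^2-\frac1{4\gamma^2},
\]
which is positive because $\gamma>\gamma_0$. By~\eqref{eq:HJ}, $R_t=\partial_x^3v(t,\phi_t)$ solves $\dot R=-3(b'+K)R-3b''K-b'''\theta$. The coefficients are bounded, so $R_t\ge c/\sqrt E$ on $[0,1]$.

Choose $a>0$ small enough that $\sqrt{\eps/E}\ge\eps^{-(4M+3)a}$ and $a<1/2$. The polynomial $\Pi_t(\zeta)=\partial_xg^M(t,\phi_t+\sqrt\eps\zeta)/\sqrt\eps$ has quadratic coefficient at least $c\eps^{-(4M+3)a}$. We use the Remez inequality $\sup_J|\Pi_t|\le(4|J|/|S|)^M\sup_S|\Pi_t|$, valid for measurable subsets $S$ of an interval $J$. It shows that
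\[
S_t'=\{|\zeta|\le\eps^{-a}:\ |\Pi_t(\zeta)|\le\eps^{-2a}\}
\]
has measure at most $\eps^{3a}$. From any starting time and point, a Brownian motion spends an expected time at most $C\eps^{3a}$ in these sets before time $1$. By Khasminskii's lemma, it spends more than $1/2$ in them with probability at most $2\exp(-c\eps^{-3a})$.

Under $\Q^G$, $\zeta_t=(X_t-\phi_t)/\sqrt\eps$ is a Brownian motion with drift $\mathrm O(|\zeta_t|)$ as long as $|\zeta_t|\le\eps^{-a}$. By Gronwall's lemma it is overwhelming that this bound holds on $[0,1]$. Removing the stopped drift costs a Girsanov density with $L^2$ norm at most $\exp(C\eps^{-2a})$. By the Cauchy--Schwarz inequality, it is therefore overwhelming that $|\Pi_t(\zeta_t)|>\eps^{-2a}$ on at least half of $[0,1]$. Meanwhile $|G'(X_t)|\le C\eps^{1/2-a}$. So $\mathcal D\ge c\eps^{-4a}$, and Lemma~\ref{le:ref} gives~\eqref{eq:crit}. \qed

\section{Proof of Theorem~\ref{th:3}(ii) and (iii)}

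We compute the Laplace transform of $T\mapsto A_\eps(T)$ by the classical method of matching with parabolic cylinder functions~\cite{Olv}. Fix a large $\nu$. In the next two subsections, $p$ and $G$ are defined with $E=\nu\eps$.

\subsection{The resolvent}
Let $\varphi_+$ and $\varphi_-$ be the increasing and decreasing positive fundamental solutions of $\frac\eps2\varphi''+b\varphi'=\nu\varphi$. The functions $w_\pm=\eps\varphi_\pm'/\varphi_\pm$ satisfy $w_-\le0\le w_+$ and solve, on all of $\R$,
\begin{equation}\label{eq:ric}
\tfrac\eps2w'+H(x,w)=E .
\end{equation}
For $x>x_0$, the resolvent density is~\cite{IM}
\[
\mathcal G(x)=\int_0^\infty\ee^{-\nu T}\pi_T(x_0,x)\,dT=\frac2{w_+(x)-w_-(x)}\exp\Big(-\frac1\eps\int_{x_0}^xw_+\Big).
\]
Where $bw\ge0$ we have $\eps w'\le2E-w^2$. There, a solution with $|w|>2\sqrt E$ blows up within a distance $\sqrt\eps$, to the left if $w>0$ and to the right if $w<0$. Hence $w_+\le2\sqrt E$ on $(-\infty,x_0]$, and $|w_-|\le2\sqrt E$ near $x_*$.

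On $[x_0-1,\bar x]$, write a solution of~\eqref{eq:ric} as $w=\vartheta+w_1+w_2$ with $w_1=-\eps\vartheta'/(2p)$. Then $|w_1|\le C\eps/p$, $|w_1'|\le C\eps/p^2$, and
\[
\tfrac\eps2w_2'+\big(p+w_1+\tfrac12w_2\big)w_2=-\tfrac\eps2w_1'-\tfrac12w_1^2 .
\]
The right-hand side is bounded by $C_0\eps^2/p^2$, with $C_0$ independent of $\nu$. Recall that $\eps/p^2\le1/(2\nu)$. For large $\nu$ and $C_1\in\{4C_0,8C_0\}$, the band $|w_2|\le C_1\eps^2/p^3$ is invariant as $x$ increases. Indeed, $|w_1|+|w_2|\le p/2$ in the band, so the restoring term on its boundary is at least $2C_0\eps^2/p^2$. The motion of the boundary contributes only $\mathrm O(\nu^{-1}\eps^2/p^2)$.

Let $\tilde w$ be the solution with $w_2(x_0-1)=0$. It stays in the smaller band, and
\[
\eps(w_+-\tilde w)'=-(2b+w_++\tilde w)(w_+-\tilde w),
\]
where $2b+w_++\tilde w\ge c$ on $[x_0-1,x_0-\frac12]$. So $w_+-\tilde w$ is exponentially small at $x_0-\frac12$, and $w_+$ lies in the larger band from there on. From now on $w_2$ refers to $w_+$.

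We rescale around a zero by setting $x=x_j+\sqrt\eps\,\xi$ and dividing $w_+,w_1,w_2,p,b$ by $\sqrt\eps$. The rescaled $w_2$ is bounded by $C(1+|\xi|)^{-3}$. By the Arzelà--Ascoli theorem, subsequences of the rescaled $w_+$ converge to a solution $w$ of~\eqref{eq:ric} with $\eps=1$, $E=\nu$ and $b=\pm\lambda_j\xi$, where $\pm$ is the sign of $b'(x_j)$. The function $\Phi=\exp\int(b+w)$ solves $\Phi''=(\lambda_j^2\xi^2\pm\lambda_j+2\nu)\Phi$. It decays at $-\infty$ because $b+w\ge p/2$. This identifies the limit: up to a constant factor,
\[
\Phi=\ee^{-\zeta^2/4}\int_0^\infty t^{\mu-1}\ee^{-t^2/2+\zeta t}dt,\qquad \zeta=\sqrt{2\lambda_j}\,\xi,\quad k=\frac\nu{\lambda_j},\quad\mu=k+\frac12\pm\frac12 .
\]
On the other hand, with $\zeta=2\sqrt k\sinh s$,
\[
\Phi_0:=\exp\int_0^\xi(p+w_1)=(\cosh s)^{-1/2}\exp\big(k(s+\sinh s\cosh s)\pm s/2\big).
\]
The limit of $w_2$ is the logarithmic derivative of $\Phi/\Phi_0$. The values of this ratio at $-\infty$, $0$ and $+\infty$ are
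\[
2^{-1/2}\,\Gamma(\mu)\,\ee^{k/2}k^{-\mu/2},\qquad 2^{\mu/2-1}\Gamma(\mu/2),\qquad\sqrt\pi\,\ee^{-k/2}k^{(\mu-1)/2}.
\]
Let $\Gamma^*(k)=\Gamma(k)\ee^kk^{1/2-k}/\sqrt{2\pi}$. Taking quotients, $\exp(-\int_\R w_2)=\Gamma^*(k)$ for both signs, and $\exp(-\int_0^\infty w_2)=\Gamma^*(k/2)$ at the stable point $x_0$. We return to the original variables and use dominated convergence and~\eqref{eq:K}. Uniformly for $x$ near $x_*$,
\begin{equation}\label{eq:green}
\mathcal G(x)\sim\frac{\ee^{-G(x)/\eps}}{\sqrt{\nu\eps}}\prod_{j=0}^{2n}\Gamma^*(\gamma_j\nu).
\end{equation}

\subsection{Inversion of the Laplace transform}
By~\eqref{eq:E} and~\eqref{eq:Z1},
\[
\max(f-G)=Z^\infty-\nu\eps\,(\gamma+T_\eps-\gamma\log\nu)+\mathrm o(\eps).
\]
We integrate~\eqref{eq:green} against $\ee^{f/\eps}$ by Laplace's method. For large $\nu$, endpoints away from $x_*$ contribute at most $\ee^{(Z^\infty-c)/\eps}$, by~\eqref{eq:upper} applied with energy $\eps$. We obtain
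\[
\ee^{-Z^\infty/\eps}\int_{-T_\eps}^\infty\ee^{-\nu r}A_\eps(T_\eps+r)\,dr\longrightarrow\sqrt{\frac{2\pi}{h\nu}}\Big(\frac\nu\ee\Big)^{\gamma\nu}\prod_j\Gamma^*(\gamma_j\nu)=c_*\,\nu^n\prod_j\gamma_j^{1-\gamma_j\nu}\Gamma(\gamma_j\nu),
\]
where $c_*=(2\pi)^{-n}(h\gamma_0\cdots\gamma_{2n})^{-1/2}$. Since $\int_\R\ee^{-\nu r}F_j(r)\,dr=\gamma_j^{1-\gamma_j\nu}\Gamma(\gamma_j\nu)$, the limit is the Laplace transform of $c_*F$. This holds for all large $\nu$. By the continuity theorem, the measures $\ee^{-Z^\infty/\eps}A_\eps(T_\eps+r)\,dr$ converge vaguely to $c_*F(r)\,dr$.

The function $u(r,\xi)=\ee^{-Z^\infty/\eps}\psi_{T_\eps+r}(x_0+\sqrt\eps\,\xi)$ is a positive solution of
\[
\partial_ru=\tfrac12\partial_\xi^2u+\eps^{-1/2}b(x_0+\sqrt\eps\,\xi)\,\partial_\xi u,
\]
whose coefficients are locally bounded uniformly in $\eps$. We have just seen that $u(\cdot,0)$ is locally bounded in $L^1$. The parabolic Harnack inequality and the interior Hölder estimate~\cite{KS} then make $u$ locally bounded and equicontinuous. Consequently, locally uniformly in $r$,
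\begin{equation}\label{eq:window}
\ee^{-Z^\infty/\eps}A_\eps(T_\eps+r)\longrightarrow c_*F(r).
\end{equation}

\subsection{Conclusion}
Let $E$ again be the energy associated with $T$. If $T-T_\eps\to r\in(-\infty,+\infty]$, then $E/\eps\to\ee^{-r/\gamma}$, and~\eqref{eq:Z1} gives
\begin{equation}\label{eq:Z1lim}
\ee^{(Z^1_\eps-Z^\infty)/\eps}\longrightarrow(\gamma h)^{-1/2}\exp\big(-\gamma\ee^{-r/\gamma}\big).
\end{equation}
Dividing~\eqref{eq:window} by~\eqref{eq:Z1lim} proves (ii).

For (iii), we first show that $\PP(X_s\ge x_0)\ge c$ for all $s\ge1$ and small $\eps$. By (H1) and (H3), $b(x)\ge c(x_0-x)$ for $x\le x_0$, so Itô's formula gives $\E[(x_0-X_s)_+^2]\le C\eps$ for all $s$. Thus $X_{s-1}\ge x_0-C\sqrt\eps$ with probability at least $1/2$. Started from $x_0-C\sqrt\eps$, the rescaled diffusion converges to an Ornstein--Uhlenbeck process, and the claim follows by comparison.

Since $f$ is nondecreasing, so is $\psi_s$, again by comparison. For fixed $r$ and small $\eps$, the Markov property at time $T-T_\eps-r$ therefore gives $A_\eps(T)\ge cA_\eps(T_\eps+r)$. By~\eqref{eq:window}, $\liminf\ee^{-Z^\infty/\eps}A_\eps(T)\ge c\,c_*F(r)$. We let $r\to\infty$ and compare with~\eqref{eq:Z1lim}. \qed

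\end{document}
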